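\documentclass[11pt]{amsart}

\usepackage[a4paper,margin=30mm]{geometry}
\usepackage{amsmath,amsthm,amssymb,amsfonts}
\usepackage{dsfont}

\numberwithin{equation}{section}

\newcommand{\1}{\mathds{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\erfc}{\mathtt{erfc}}
\newcommand{\ind}{\mathrm{ind}}
\newcommand{\pf}{\mathrm{pf}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
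\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Integrations in formulas for critical point densities]
{Lower bounds for the number of integrations in formulas for the density of
critical points of generic stationary Gaussian fields}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
For a nondegenerate isotropic Gaussian field on $\R^d$, Kuriki, Matsubara and Iso
expressed the expected number density of critical points of each index by a
one-dimensional integral. We show that no bounded number of integrations suffices
without isotropy. Consider finite sums of $k$-fold integrals over semialgebraic
domains, whose integrands are polynomials in algebraic functions and in
exponentials, logarithms and error functions of algebraic functions. Let $d\ge2$,
and let the spectral moments of orders two and four of a stationary field be
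algebraically independent over $\Q$. Then such a formula for the density of any
given index needs $k\ge\lfloor(d+1)^2/8\rfloor$, which is at least a quarter of the
integrations in the Kac--Rice formula. For the density of all critical points of
such a field, the least possible $k$ is exactly $d-1$. The constants in the formula
may depend on the field in any way.
\end{abstract}

\maketitle

\section{Introduction}

Let $X(x)$, $x\in\R^d$, $d\ge2$, be a centered stationary Gaussian field with unit
variance and $C^2$ sample paths. We write $f_{m,d}(\nu)\,\dd\nu$ for the mean
number, per unit volume, of critical points of index $m$ with height in
$(\nu,\nu+\dd\nu)$. Following \cite{KMI}, we collect these densities in the
generating function
\[
 F_d(\nu;z)=\sum_{m=0}^d f_{m,d}(\nu)z^m .
\]
The Kac--Rice formula represents $f_{m,d}$ as an integral over the $d(d+1)/2$
entries of the Hessian. We ask how many of these integrations can be removed.

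For isotropic fields, nearly all of them can. Fyodorov \cite{Fyodorov} related the
total number of critical points to the Gaussian orthogonal ensemble. Cheng and
Schwartzman \cite{CS18} reduced $f_{m,d}$ to an integral over eigenvalues, and
Aza\"{\i}s and Delmas \cite{AD} found pfaffian expressions. Kuriki, Matsubara and
Iso \cite{KMI} combined de Bruijn's theorem with the Weierstrass transform. Apart
from one degenerate boundary case, they wrote $F_d(\nu;z)$ in every dimension as a
single integral of elementary functions and error functions. They also noted that
the formula simplifies at $z=\pm1$.

Peak heights are used in cosmology \cite{BBKS} and in signal detection, where
isotropy is often only an approximation. Much less is known in that situation.
The alternating sum $F_d(\nu;-1)$ is elementary for every stationary field
\cite{AT}, and linear images of isotropic fields reduce to the isotropic case
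\cite{CS20}. In the plane, Longuet-Higgins \cite{LH} found the total density of
maxima. Cheng, Yu and Cao \cite{CYC} recently reduced the height density of maxima
on a surface to at most two integrations of noncentral chi-square distribution
functions. These results all bound the number of integrations from above. We know
of no earlier lower bound for this problem.

In this paper, we give lower bounds of the right order in $d$. Let $\kappa(F)$ be
the least $k$ such that $F(\nu)$ is, on some interval, a finite sum of absolutely
convergent $k$-fold integrals over semialgebraic domains with admissible
integrands. Admissible integrands are defined in Section \ref{subsec:formulas}.
They include all polynomials in algebraic functions and in exponentials,
logarithms, error functions and multivariate normal distribution functions of
algebraic arguments. Thus \cite{KMI} gives $\kappa(f_{m,d})\le1$.

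We call $X$ \textit{generic} if its spectral moments of orders two and four are
algebraically independent over $\Q$. This excludes only a null set of moments.
For generic $X$, Theorem \ref{thm:main} states that
\[
 \kappa\bigl(F_d(\cdot\,;-1)\bigr)=0,\qquad
 \kappa\bigl(F_d(\cdot\,;1)\bigr)=d-1,\qquad
 \kappa\bigl(F_d(\cdot\,;z)\bigr)\ge\Bigl\lfloor\frac{(d+1)^2}{8}\Bigr\rfloor
 \quad(z\ne\pm1),
\]
and that the last bound also holds for each $f_{m,d}$. Within this class of
formulas, therefore, one integration is already too few when $d=3$, and the number
of integrations in the Kac--Rice formula for $f_{m,d}$ is optimal up to a factor of
four. The theorem concerns one fixed field, so constants that are themselves
high-dimensional integrals are allowed at no cost.

The proof has three steps. First, we find an irreducible factor of the
differential equation satisfied by $f_{m,d}$. It is attached to the symmetric
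matrices of rank $2p$, and its presence is detected by de Bruijn's theorem. Second,
we let the moments degenerate, and show that this factor has an asymptotic solution
of size $t^\gamma|\log t|^{p(d+1-2p)}$. The logarithms come from the volume of the
set of completions of rank $2p$ of a band matrix. Third, we show that an irreducible
factor arising from $k$ integrations cannot produce more than the $k$th power of a
logarithm.

The third step is a form of the monodromy theorem \cite{Landman}. The use of that
theorem to bound a dimension from below is known for Feynman integrals \cite{BDFKN},
where a quantity similar to $\kappa$ is called rigidity \cite{BMHW}. The modules
used in the first step were classified by Raicu \cite{Raicu}.

The paper is organized as follows. Section \ref{sec:preliminary} defines $\kappa$
and collects the tools. Section \ref{sec:main} carries out the first two steps,
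proves the main theorem, and gives an explicit generic field. The two general
propositions behind the third step are proved in the Appendix.

\section{Preliminary}
\label{sec:preliminary}

\subsection{The Kac--Rice formula for stationary fields}

Let $\Sym_d$ be the space of real symmetric matrices, with
$\langle H,Y\rangle=\tr(HY)$. If $\varpi$ is the spectral measure of $X$, put
\[
 \Lambda=\int\omega\omega^\top\varpi(\dd\omega),\qquad
 T(Y)=\int(\omega^\top Y\omega)^2\,\varpi(\dd\omega),\qquad
 \Sigma(Y)=T(Y)-\langle\Lambda,Y\rangle^2 .
\]
The quadratic form $T$ lies in the linear span $\mathbb T$ of the forms
$(\omega^\top Y\omega)^2$, and the moments of order four are its coordinates in
$\mathbb T$. Thus $X$ is generic when the $\binom{d+1}2+\binom{d+3}4$ coordinates of
$(\Lambda,T)$ are algebraically independent. In that case $\Lambda$ and $\Sigma$
are positive definite, because they are positive semi-definite and their
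determinants are nonzero rational polynomials in these coordinates.

Given $X(x)=\nu$, the Hessian $H$ is Gaussian with mean $-\nu\Lambda$ and
covariance form $\Sigma$. We assume the regularity conditions of
\cite[Theorem 11.2.1]{AT}. For $\zeta=(\zeta_0,\ldots,\zeta_d)\in\C^{d+1}$, the
Kac--Rice formula then reads
\begin{equation}
\label{KR}
 F_\zeta(\nu):=\sum_{m=0}^d\zeta_mf_{m,d}(\nu)
 =\frac{e^{-\nu^2/2}\,\E[h(H)\mid X(x)=\nu]}{(2\pi)^{(d+1)/2}\sqrt{\det\Lambda}},
 \qquad h(H)=\zeta_{\ind(H)}|\det H| .
\end{equation}
Let $\hat h(Y)$ be the Fourier transform of the tempered distribution $h$. By
Parseval's identity,
\begin{equation}
\label{FG}
 F_\zeta(\nu)=\mathrm{const}\cdot e^{-\nu^2/2}\,G(-\sqrt{-1}\,\nu),\qquad
 G(c)=\int\hat h(Y)\,e^{c\langle\Lambda,Y\rangle-\Sigma(Y)/2}\,\dd Y .
\end{equation}
Throughout, ``const'' denotes a nonzero constant.

\subsection{Formulas with $k$ integrations}
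\label{subsec:formulas}

Let $\cW\subset\R^{1+k}$ be a connected open semialgebraic set with coordinates
$(\nu,\xi)$. By an algebraic function we mean a complex-valued analytic function on
$\cW$ that is algebraic over $\C(\nu,\xi)$. Analytic functions $u_1,\ldots,u_n$ on
$\cW$ form a \textit{chain} if
\[
 \dd u_i=u_i\,\dd a_i+\sum_{l<i}u_l\,\theta_{il},\qquad i=1,\ldots,n,
\]
where the functions $a_i$ and the coefficients of the one-forms $\theta_{il}$ are
algebraic. A function is \textit{admissible} if it is a linear combination, with
algebraic coefficients, of the members of a chain.

Sums and products of admissible functions are admissible. If $a$ is algebraic,
then $e^a$, $\log a$, $\arctan a$ and $\erfc(a)$ are admissible wherever they are
analytic. For the last of these, use the chain $e^{-a^2}$, $\erfc(a)$. By
Plackett's identity \cite{Plackett}, a nondegenerate normal distribution function
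of any dimension is admissible if its arguments and covariances are algebraic.

\begin{definition}
A \textit{$k$-fold formula} for $F$ is an identity
\[
 F(\nu)=\sum_{l=1}^{n}\int_{\{\xi\in\R^k\,:\,(\nu,\xi)\in\cW_l\}}
 u^{(l)}(\nu,\xi)\,\dd\xi
\]
on some open interval, in which $u^{(l)}$ is admissible on $\cW_l$ and all the
integrals converge absolutely. We write $\kappa(F)$ for the least such $k$.
\end{definition}

Formula \eqref{KR} gives $\kappa(F_\zeta)\le d(d+1)/2$ whenever $\Sigma$ is
positive definite.

\subsection{The level of a differential module}

We use standard facts on holonomic modules from \cite{HTT}, and on linear
differential equations from \cite{vdPS}. Let $K$ be an algebraically closed field
of characteristic zero. A \textit{differential module} is a finite-dimensional
$K(\nu)$-vector space with an action of $\partial_\nu$ obeying the Leibniz rule.

An \textit{exponential module} is a module $\cO(Z)e^a$, where $Z$ is a finite
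\'etale cover of a set $\{g\ne0\}\subset\mathbb A^{1+k}_K$, $g$ is a nonzero
polynomial, and $a\in\cO(Z)$. It is holonomic over the Weyl algebra in $(\nu,\xi)$,
and hence has finite length. For any holonomic module $L$ over that algebra,
\[
 {\textstyle\int}L=K(\nu)\otimes_{K[\nu]}
 \Bigl(L\Big/\sum_{i=1}^k\partial_{\xi_i}L\Bigr)
\]
is a differential module, and the functor $\int$ is right exact.

We say that a simple differential module has \textit{level at most $k$} if it is a
composition factor of $\int L$ for some composition factor $L$ of an exponential
module. This property is preserved by rescaling $\nu$, by tensoring with the
exponential of a polynomial in $\nu$, and by isomorphisms of the field $K$.

The next two propositions are proved in the Appendix.

\begin{proposition}
\label{prop:level}
Let $F$ be analytic, with $\kappa(F)\le k$. Then the derivatives of $F$ span a
differential module over $\C(\nu)$, and all its composition factors have level at
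most $k$.
\end{proposition}

\begin{proposition}
\label{prop:monodromy}
Let $K=\overline{\C(t)}$ and $\vartheta=t\partial_t$. Let $S$ be a
finite-dimensional $\C(t,\tau)$-vector space with commuting actions of $\partial_t$
and $\partial_\tau$. Suppose that $K(\tau)\otimes S$, as a differential module in
$\tau$, is zero or is simple of level at most $k$. Then every element of $S$ is
annihilated by an operator
\begin{equation}
\label{operator}
 b(\vartheta)+t\,Q(t,\vartheta),
\end{equation}
where $b\ne0$ and $Q$ are polynomials with coefficients in $\C(\tau)$, and every
root of $b$ has multiplicity at most $k+1$.
\end{proposition}

\subsection{Relatively invariant distributions}
\label{subsec:invariant}

Let $D$ be the complex Weyl algebra of $\Sym_d$ in the variable $Y$. For a
$d\times d$ matrix $\Gamma$, let $\partial_\Gamma$ be the vector field
$Y\mapsto\Gamma Y+Y\Gamma^\top$. An element $u$ of a $D$-module has
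\textit{weight} $s$ if $\partial_\Gamma u=2s\,\tr(\Gamma)u$ for all $\Gamma$, as is
the case for $|\det Y|^s$. The Fourier transform changes the weight $s$ into
$-s-(d+1)/2$. Since $h$ has weight $1$, the distribution $\hat h$ has weight
$-(d+3)/2$.

For $s\in\Q$, put
$\cQ_s=D/\sum_\Gamma D(\partial_\Gamma-2s\,\tr\,\Gamma)$. Every module generated by
an element of weight $s$ is a quotient of $\cQ_s$.

\begin{lemma}
\label{lem:largest}
Let $n\ge0$ be an integer such that $(\det Y)^n\ne0$ in $\cQ_s$. Among the
submodules of $\cQ_s$ that do not contain $(\det Y)^n$ there is a largest one, and
it is defined over $\Q$.
\end{lemma}

\begin{proof}
We use two classical facts \cite{HU}. The polynomials on $\Sym_d$ form a direct sum
of pairwise inequivalent irreducible $GL_d$-modules $V_\lambda$. Moreover, every
$GL_d$-invariant element of $D$ is a polynomial in the $\partial_\Gamma$.

By the first fact and Schur's lemma, an element of
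$D=\bigoplus V_\lambda\otimes V_{\lambda'}^*$ that transforms like $(\det Y)^n$ is
$(\det Y)^n$ times an invariant operator. By the second, invariant operators act on
the generator of $\cQ_s$ by scalars. The action of the $\partial_\Gamma$ on $\cQ_s$
is, up to a character, a quotient of their adjoint action on $D$, and is therefore
completely reducible. It follows that the elements of weight $s+n$ form the line
spanned by $(\det Y)^n$, and that the equivariant projection onto this line
preserves every submodule. The required submodule consists of those $u$ for which
$Pu$ has zero projection for all $P\in D$. These are linear conditions over $\Q$.
\end{proof}

For the rest of the paper, $p$ and $q$ are integers with
\begin{equation}
\label{pq}
 1\le p\le\frac{d+1}3,\qquad q=d+1-2p\ge p .
\end{equation}
Let $\Omega\subset\Sym_d$ be the open set of matrices with at least $p$ positive and
at least $p$ negative eigenvalues. The matrices of rank $2p$ in $\Omega$ form a
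closed submanifold $\cX$ of $\Omega$. Let $P$ be the leading block of $Y$ of order
$2p$, and let $Y/P$ be its Schur complement, which has order $q-1$. On the part of
$\Omega$ where $\det P\ne0$, put
\begin{equation}
\label{mu}
 \mu(Y)=|\det P|^{-q/2}\,\delta(Y/P).
\end{equation}

A unipotent congruence that changes neither $P$ nor $Y/P$ brings a given point of
$\cX$ to the form $\diag(P,0)$. A congruence that preserves the kernel of this
matrix is block triangular, with diagonal blocks $g_1$ and $g_2$, say. At that
point it multiplies the two factors in \eqref{mu} by $|\det g_1|^{-q}$ and
$|\det g_2|^{-q}$. Hence \eqref{mu} extends to a smooth positive measure on $\cX$
with $\mu(gYg^\top)=|\det g|^{-q}\mu(Y)$. As a distribution on $\Omega$, it has
weight $-q/2$.

\begin{lemma}
\label{lem:simple}
The module $\cM_p=D\mu$ of distributions on $\Omega$ is the unique simple quotient
of $\cQ_{-q/2}$. It is defined over $\Q$.
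\end{lemma}

\begin{proof}
By Lemma \ref{lem:largest} with $n=0$, the module $\cQ_{-q/2}$ has a unique simple
quotient, which is defined over $\Q$. By the theorem on symmetric matrices in
\cite[Section 1]{Raicu}, the module $D(\det Y)^{-q/2}$ has a simple quotient whose
support is the variety of matrices of rank at most $2p$. Hence every nonzero
quotient of $\cM_p$ has this whole variety in its support.

Let $0\ne v\in\cM_p$. After a permutation of the coordinates, $v$ is nonzero where
$\det P\ne0$. There it is a finite combination of derivatives of $\mu$ with respect
to the entries of $Y/P$. The coefficients are polynomials in $(\det P)^{-1}$ and in
the first $2p$ rows of $Y$. Multiply $v$ by the monomial in $Y/P$ that corresponds
to a derivative of maximal order, and by a high power of $\det P$. We obtain
$g\mu\in Dv$, where $g$ is a nonzero polynomial in the first $2p$ rows. The support
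of $\cM_p/Dv$ lies in $\{g=0\}$, so this quotient is zero.
\end{proof}

\section{Main results}
\label{sec:main}

In Sections \ref{subsec:deBruijn} and \ref{subsec:weierstrass}, we show that
$\cM_p$ gives a simple factor of the differential module of $F_\zeta$. Section
\ref{subsec:band} contains the volume estimate. The lower bound is proved in
Section \ref{subsec:lower}, and the matching upper bound for $z=1$ in Section
\ref{subsec:total}. The conclusions are collected in Theorem \ref{thm:main}.

\subsection{A residue computed by de Bruijn's theorem}
\label{subsec:deBruijn}

Define integers $\gamma_l$, all of which are nonzero, by
\[
 (1+z)(1-z^2)^{p-1}=\sum_{l=0}^{2p-1}\gamma_lz^l .
\]
We consider the following condition on $\zeta$:
\begin{equation}
\label{condition}
 \sum_{l=0}^{2p-1}\gamma_l\,\zeta_{i+l}\ne0\quad\mbox{for some }i\in\{0,\ldots,q\}.
\end{equation}

\begin{lemma}
\label{lem:residue}
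If \eqref{condition} holds, then $(\det Y)^{p+1}\hat h\ne0$.
\end{lemma}

\begin{proof}
We must show that $\det(\partial_H)^{p+1}h\ne0$, where $\partial_H$ is the matrix
gradient. Put $B(s)=\prod_{j=0}^{d-1}(s+j/2)$. Cayley's identity
$\det(\partial_H)(\det H)^s=B(s)(\det H)^{s-1}$ gives, for large $\mathrm{Re}\,s$,
\[
 \det(\partial_H)^{p+1}\bigl(|\det H|^sh\bigr)
 =\prod_{l=-1}^{p-1}B(s-l)\cdot h_s,\qquad
 h_s=|\det H|^s(\det H)^{-p-1}h .
\]
The left-hand side is holomorphic at $s=0$, and the product has a zero of order
exactly $p$ there. It therefore suffices to find a test function on which the
continuation of $h_s$ has a pole of order $p$ at $s=0$.

Put $r=2p-1$. Let $\chi$ be smooth and even, equal to $1$ on $[-1,1]$, and
supported in $[-2,2]$. Let $\chi_1,\ldots,\chi_q\ge0$ be bump functions supported in
disjoint intervals outside $[-3,3]$, exactly $i$ of which are negative. Our test
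function is the symmetrization of
\[
 \prod_{a=1}^r\chi(\lambda_a)\prod_{b=1}^q\chi_b(\lambda_{r+b})
 \prod_{a,b}|\lambda_a-\lambda_{r+b}|^{-1}
\]
in the eigenvalues of $H$. It is a smooth function of $H$. In eigenvalue
coordinates, its pairing with $h_s$ factorizes as $e(s)\sum_lJ_l(s)\zeta_{i+l}$.
Here $e$ is entire, $e(0)\ne0$, and
\[
 \sum_lJ_l(s)z^l=\int_{\lambda_1<\cdots<\lambda_r}
 \prod_{a<b}(\lambda_b-\lambda_a)\prod_{a=1}^r
 \lambda_a^{-p}|\lambda_a|^s\chi(\lambda_a)
 \bigl\{\1(\lambda_a>0)-z\1(\lambda_a<0)\bigr\}\,\dd\lambda_a .
\]

Put $\alpha_j=s+j-p$ and $\epsilon_j=(-1)^{j-1-p}$ for $1\le j\le r$. By
de Bruijn's theorem \cite{deBruijn}, the last integral equals
$\pf\bigl(\begin{smallmatrix}V&W\\-W^\top&0\end{smallmatrix}\bigr)$, where
\[
 W_j=(1-\epsilon_jz)w_j,\qquad
 V_{jl}=(1-\epsilon_j\epsilon_lz^2)v_{jl}-z(\epsilon_j-\epsilon_l)w_jw_l,
\]
and
\[
 w_j=\int_0^\infty x^{\alpha_j-1}\chi(x)\,\dd x,\qquad
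 v_{jl}=\int_{0<x<y}\bigl(x^{\alpha_j-1}y^{\alpha_l-1}-x^{\alpha_l-1}y^{\alpha_j-1}\bigr)
 \chi(x)\chi(y)\,\dd x\,\dd y .
\]
Splitting these integrals at $1$ shows that $\alpha_jw_j$ is entire, with value $1$
at $\alpha_j=0$, and that
\[
 \alpha_j\alpha_lv_{jl}-\frac{l-j}{\alpha_j+\alpha_l}
\]
is entire.

Multiply the $j$th row and column by $\alpha_j$ for each $j\le r$. This multiplies
the pfaffian by $\prod_j\alpha_j$, which has a simple zero at $s=0$. In the new
matrix, only the entries with $j+l=2p$, $j\ne l$, of the block $V$ have a pole at
$s=0$. These poles are simple, with residues $(1-z^2)(l-j)/2$. Exactly one pairing
contains all $p-1$ of these pairs. It joins the remaining index $p$ to the border,
where the entry is $1+z$ at $s=0$. Hence
\[
 \lim_{s\to0}s^p\sum_lJ_l(s)z^l=\mathrm{const}\cdot(1+z)(1-z^2)^{p-1},
\]
and \eqref{condition} gives the required pole.
\end{proof}

\subsection{Weierstrass transform and a simple factor}
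\label{subsec:weierstrass}

Let $y_1,y_2,\ldots$ be the entries of $Y$ on and above the diagonal, and put
$\partial_i=\partial/\partial y_i$. With
$\mathbf g=e^{c\langle\Lambda,Y\rangle-\Sigma(Y)/2}$, define for a $D$-module $M$
\[
 \cG(M)=M[c]\,\mathbf g\Big/\sum_i\partial_i\bigl(M[c]\,\mathbf g\bigr).
\]
This is a module over $D_1=\C[c]\langle\partial_c\rangle$. It is the algebraic
counterpart of the integral in \eqref{FG}.

\begin{lemma}
\label{lem:line}
Let $X$ be generic. On the subquotients $M$ of $\cQ_s$, the functor $\cG$ is exact
and induces a bijection between the submodules of $M$ and those of $\cG(M)$. If $M$
and a nonzero $u\in M$ are defined over $\Q$, then the class of $u\mathbf g$ in
$\cG(M)$ is nonzero.
\end{lemma}

\begin{proof}
Write $\langle\Lambda,Y\rangle=\sum_i\lambda_iy_i$, and put
$A_i=\frac12(\partial_iT)(Y)-\partial_i$. The $A_i$ commute, and
$[y_j,A_i]=\delta_{ij}$. Thus $D$ is also the Weyl algebra with coordinates $A_i$
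and derivations $y_i$.

\textit{Step 1: $\cQ_s$ is a vector bundle on the $A$-space.}
Filter $D$ by the total degree. Suppose that the symbols of the $A_i$ and the
$\partial_\Gamma$ have a common zero other than the origin. Its component $Y$ is
then nonzero, and is a critical point of $T$ on its $GL_d(\C)$-orbit. Since the
orbits are cones, $T(Y)=0$. The forms in $\mathbb T$ have no common zero except
$0$, and there are finitely many orbits. By Bertini's theorem, such a $Y$ exists
only for $T$ in a proper algebraic subset of $\mathbb T$. This subset is defined
over $\Q$, so our $T$ avoids it.

Hence $\cQ_s$ is finitely generated over $\C[A]$. It follows that $\cQ_s$ and its
subquotients are vector bundles with flat connection, and that their restriction to
the line $A=c\lambda$ is an exact functor. The $\lambda_i$ are algebraically
independent over $K_0=\Q(T)$. Therefore a nonzero section defined over $K_0$ does
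not vanish at $A=\lambda$.

\textit{Step 2: the restriction creates no new submodules.}
Choose a frame of $\cQ_s$ near $A=0$ that is defined over $K_0$. Let $\Psi(A)$ be
the fundamental matrix of horizontal sections with $\Psi(0)=I$. Its Taylor
coefficients lie in $K_0$. The differential Galois group consists of the constant
invertible matrices $\sigma$ such that $\Psi\sigma$ satisfies all the polynomial
relations over $\C[A]$ that $\Psi$ does. Flat subbundles correspond to the
subspaces invariant under this group \cite[Chapter 2 and Appendix D]{vdPS}. The
same holds on the line, for the matrix $\Psi(c\lambda)$.

Every polynomial relation between $c$ and $\Psi(c\lambda)$ is a linear combination
of relations $\Pi(c,\lambda,\Psi(c\lambda))=0$ in which $\Pi$ has coefficients in
$K_0$. By algebraic independence, such a relation holds identically in $\lambda$.
Hence $\Pi(c,A/c,\Psi(A))=0$ for all $c\ne0$, and this remains true with
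$\Psi\sigma$ in place of $\Psi$. Thus the Galois group on the line contains the
Galois group on the $A$-space. Every flat subbundle on the line is therefore a
restriction, and the subbundle it comes from is determined by its fiber at $0$.

\textit{Step 3: the passage from $T$ to $\Sigma$.}
The restriction of $M$ to the line is the quotient of $M[c]$ by the images of the
operators $A_i-c\lambda_i$. The module $\cG(M)$ is the quotient by the images of
$A_i-(c+\langle\Lambda,Y\rangle)\lambda_i$. Eliminating $c$ identifies both with
$M/\sum_{v\perp\lambda}(v\cdot A)M$. On both, $\partial_c$ acts as
$\langle\Lambda,Y\rangle$, and the two actions of $c$ differ by $\partial_c$. Hence
they have the same submodules.
\end{proof}

Step 3 is the algebraic form of the inverse Weierstrass transform in \cite{KMI}.

\begin{lemma}
\label{lem:factor}
Let $X$ be generic, and assume \eqref{condition}. Then $\cG(\cM_p)$ is a simple
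subquotient of $D_1G$.
\end{lemma}

\begin{proof}
Integration in $Y$ maps $\cG(D\hat h)$ to the entire functions of $c$. By Lemma
\ref{lem:line}, the kernel is $\cG(M')$ for a submodule $M'\subset D\hat h$. An
element of $M'$ is a tempered distribution that annihilates every polynomial
multiple of $e^{-\Sigma/2}$, so it is zero. Hence $D_1G$ is isomorphic to the
submodule of $\cG(D\hat h)$ generated by the class of $\hat h\mathbf g$.

Apply Lemma \ref{lem:largest} with $s=-(d+3)/2$ and $n=p+1$, and let $\bar\cQ$ be
the quotient of $\cQ_s$ by the largest submodule found there. By Lemma
\ref{lem:residue}, there is a surjection $D\hat h\to\bar\cQ$ with $\hat h\mapsto1$.
Every nonzero submodule of $\bar\cQ$ contains $(\det Y)^{p+1}$. This element
therefore generates a simple module. It has weight $-q/2$, so that module is
$\cM_p$ by Lemma \ref{lem:simple}.

By the last assertion of Lemma \ref{lem:line}, the image of $D_1G$ in
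$\cG(\bar\cQ)$ is nonzero. By the first assertion, this image contains
$\cG(\cM_p)$, and $\cG(\cM_p)$ is simple.
\end{proof}

\subsection{Low-rank completions of a band matrix}
\label{subsec:band}

For a set $E$ of positions on or above the diagonal, let $|Y|_E$ be the largest
absolute value of the entries of $Y$ in $E$.

\begin{lemma}
\label{lem:volume}
There are a set $E$ of $pd$ positions containing the diagonal, a matrix $Y^\circ$
and a constant $C_0$ with the following properties. Every $Y$ for which
$|Y-Y^\circ|_E$ is small lies in $\Omega$, and
\begin{equation}
\label{volume}
 \mu\bigl\{|Y-Y^\circ|_E\le\varepsilon,\ \Vert Y\Vert\le\rho\bigr\}
 \asymp\varepsilon^{pd}(\log\rho)^{pq}
\end{equation}
uniformly for $\rho\ge C_0$ and $0<\varepsilon\le\rho^{-C_0}$.
\end{lemma}

We use two results of Cluckers and Miller
\cite[Theorem 1.3 and Proposition 1.5]{CM}. First, convergent parameter integrals
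of semialgebraic functions are \textit{constructible}, that is, polynomials in
globally subanalytic functions and their logarithms. In one variable, such
functions grow at most polynomially. Second, if $\varphi(\rho,\varepsilon)$ is
constructible and tends to $0$ as $\varepsilon\downarrow0$ for each large $\rho$,
then $|\varphi|\le\varepsilon^a$ for some $a>0$ as soon as $1/\varepsilon$ exceeds a
globally subanalytic function of $\rho$. In particular, for some $C_0$,
\begin{equation}
\label{CMbound}
 |\varphi(\rho,\varepsilon)|\le1\qquad(\rho\ge C_0,\ \varepsilon\le\rho^{-C_0}).
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:volume}]
\textit{Step 1: the prescribed entries.}
Write $Y=\bigl(\begin{smallmatrix}Y_{11}&U^\top\\U&R\end{smallmatrix}\bigr)$, with
diagonal blocks of orders $p-1$ and $p+q$. We prescribe
\begin{itemize}
\item[(a)] $Y_{11}=0$, $U_{ii}=1$, and $U_{bi}=0$ for $b<i$ and for $b>i+q$;
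\item[(b)] $R_{ab}=\beta_{ab}$ for $|a-b|<p$.
\end{itemize}
These conditions involve
$\binom p2+p(p-1)+\{p(p+q)-\binom p2\}=pd$ positions, which form $E$. Let $Y^\circ$
have these entries, and zeros elsewhere. We take $\beta$ positive definite on the
indices $1,\ldots,p$ and negative definite on $p+1,\ldots,2p$. This is possible
because $q\ge p$, and it gives the first assertion.

The tangent space of $\cX$ at $Y$ consists of the forms that vanish on $\ker Y$.
Under (a), $U$ has full column rank, so $\ker Y$ meets the span of the first $p-1$
coordinate vectors trivially. Hence the entries in the first $p-1$ columns define a
submersion of $\cX$ at $Y$. By Sard's theorem, for almost every $\beta$ the entries
in $E$ define a submersion along the whole fiber
\[
 \cX_\beta=\{Y\in\cX:\ |Y-Y^\circ|_E=0\}.
\]
Let $\mu_\beta$ be the smooth conditional measure induced by $\mu$ on this fiber.

\textit{Step 2: the measure for fixed $U$.}
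Fix $Y_{11}=0$ and $U$ as in (a). Let $g$ be obtained from $I_{p+q}$ by replacing
its first $p-1$ columns with $U$. The congruence by $\diag(I,g^{-1})$ preserves
$\mu$ and turns $U$ into $(I,0)^\top$. The leading block of order $2p-2$ then has
determinant $\pm1$ and signature $(p-1,p-1)$. Its Schur complement is the trailing
block $R'$, of order $q+1$, of $g^{-1}Rg^{-\top}$. Thus $\mu$ reduces to the measure
\eqref{mu} for matrices $R'$ of signature $(1,1)$, with the same $q$.

Write $R'=uv^\top+vu^\top$ with $u=(1,u_1,\ldots,u_q)^\top$ and
$v=(v_0,\ldots,v_q)^\top$. This parametrization is two-to-one almost everywhere.
The leading $2\times2$ minor of $R'$ is $-(v_1-u_1v_0)^2$, and the Jacobian of the
first two rows of $R'$ with respect to $(u,v)$ is $4|v_1-u_1v_0|^q$. The measure is
therefore $\mathrm{const}\cdot\dd u\,\dd v$. For fixed $u$, the measure $\dd v$ is a
constant multiple of the delta function of the restriction of $R'$ to $u^\perp$,
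computed in the basis whose last $q$ rows form $I_q$.

Append to $U$ the column $(0,\ldots,0,u^\top)^\top$, and call the resulting
$(p+q)\times p$ matrix $\widetilde U$. Its free entries are
\[
 x_{a,i}=\widetilde U_{a+i,i},\qquad1\le a\le q,\quad1\le i\le p .
\]
We have shown that, under (a), $\mu$ is the image of
\begin{equation}
\label{sliced}
 \mathrm{const}\cdot\delta(\mathsf N^\top R\,\mathsf N)\,\dd R\,\dd x,
\end{equation}
where the columns of $\mathsf N$ form the basis of $\ker\widetilde U^\top$ whose
last $q$ rows are $I_q$.

\textit{Step 3: logarithmic coordinates on the fiber.}
Let $\Delta_a$ be the determinant of the rows $a+1,\ldots,a+p$ of $\widetilde U$, so
that $\Delta_0=1$. By Cramer's rule, for almost every $x$ the space
$\ker\widetilde U^\top$ has a basis $n_1,\ldots,n_q$ in which $n_a$ is supported on
the rows $a,\ldots,a+p$, with first entry $\pm\Delta_a/\Delta_{a-1}$ and last entry
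$1$. This basis differs from $\mathsf N$ by a unitriangular matrix, so we may use it
in \eqref{sliced}.

The entries of $R$ outside the band are $R_{a,b+p}$ with $1\le a\le b\le q$. In
$n_a^\top Rn_b$, the entry $R_{a,b+p}$ has the coefficient
$\pm(1+\delta_{ab})\Delta_a/\Delta_{a-1}$, and all the other entries that occur are
closer to the diagonal. Hence the equations $n_a^\top Rn_b=0$ form a triangular
system for the entries outside the band. The absolute value of its determinant is
\[
 2^q\prod_{a=1}^q\Bigl|\frac{\Delta_a}{\Delta_{a-1}}\Bigr|^{q-a+1}
 =2^q\prod_{a=1}^q|\Delta_a| .
\]

Let $\pi_{a,1},\ldots,\pi_{a,p}$ be the pivots of Gaussian elimination in the block
that defines $\Delta_a$, so that $\Delta_a=\prod_i\pi_{a,i}$. The difference
$\pi_{a,i}-x_{a,i}$ depends only on the $x_{a',i'}$ with $i'<i$ and the $x_{a',i}$
with $a'<a$. Thus $x\mapsto\pi$ is birational with Jacobian $1$. By the uniqueness
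of disintegration, for almost every $\beta$ the measure $\mu_\beta$ is the image of
\begin{equation}
\label{toric}
 \mathrm{const}\cdot\prod_{a=1}^q\prod_{i=1}^p\frac{\dd\pi_{a,i}}{|\pi_{a,i}|}
\end{equation}
under a map $\pi\mapsto Y(\pi)$. We have divided only by pivots, so the entries of
$Y(\pi)$ are Laurent polynomials. Fix such a $\beta$.

\textit{Step 4: the volume.}
Put $V(\rho)=\mu_\beta\{\Vert Y\Vert\le\rho\}$. This is finite because $\cX_\beta$ is
closed in $\Sym_d$. For a small $\eta>0$ and all large $\rho$, we have
$\Vert Y(\pi)\Vert\le\rho$ whenever all $|\pi_{a,i}|$ lie in
$[\rho^{-\eta},\rho^\eta]$. Hence $V(\rho)$ is at least a positive multiple of
$(\log\rho)^{pq}$.

For the reverse inequality, let $\varphi(\rho,\varepsilon)$ be the measure
\eqref{toric} of the set on which $\Vert Y(\pi)\Vert\le\rho$ and some $|\pi_{a,i}|$
lies outside $[\varepsilon,1/\varepsilon]$. It tends to $0$ with $\varepsilon$
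because $V(\rho)$ is finite. Then \eqref{CMbound} gives
$V(\rho)=O((\log\rho)^{pq})$.

Finally, divide the left-hand side of \eqref{volume} by $(2\varepsilon)^{pd}$. By
Step 1, the quotient tends to $V(\rho)$ as $\varepsilon\downarrow0$, unless $\rho$
is one of the finitely many critical values of $\Vert Y\Vert$ on $\cX_\beta$. We
obtain \eqref{volume} by applying \eqref{CMbound} to the difference.
\end{proof}

Forms whose denominators are products of consecutive minors, as in Step 3, are
familiar from the positive Grassmannian \cite{ABCGPT}.

\subsection{The lower bound}
\label{subsec:lower}

\begin{theorem}
\label{thm:lower}
Let $X$ be generic, let $1\le p\le(d+1)/3$, and assume \eqref{condition}. Then
\[
 \kappa(F_\zeta)\ge p(d+1-2p).
\]
\end{theorem}

\begin{proof}
Put $k=\kappa(F_\zeta)$. By Proposition \ref{prop:level}, formula \eqref{FG} and
Lemma \ref{lem:factor}, the differential module $\C(c)\otimes\cG(\cM_p)$ is zero or
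is simple of level at most $k$.

\textit{Step 1: a degenerating family of moments.}
Take $E$, $Y^\circ$ and $C_0$ from Lemma \ref{lem:volume}, and an integer
$\ell>C_0$. The form
\[
 T_0(Y)=\sum_aY_{aa}^2+\sum_{(a,b)\in E,\ a<b}(Y_{aa}+2Y_{ab}+Y_{bb})^2
\]
belongs to $\mathbb T$, and $T_0(Y)\asymp|Y|_E^2$. Choose a positive definite
$T_1\in\mathbb T$ and $Y'\in\Sym_d$ whose coordinates are algebraically independent
over $\Q(Y^\circ)$. Put
\[
 T_t=t^{-2\ell}T_0+t^2T_1,\qquad Y_t=Y^\circ+t^\ell Y',\qquad
 \langle\Lambda_t,Y\rangle=t^{2\ell+2}\,T_t(Y_t,Y),
\]
where $T_t(\cdot,\cdot)$ is the associated bilinear form. Let
$\Sigma_t=T_t-\langle\Lambda_t,\cdot\rangle^2$, and note that
$\Sigma_t=T_t+O(t^4)$.

The coordinates of $(\Lambda_t,T_t)$ and those of $(Y',T_1)$ generate the same
field over $\Q(Y^\circ,t)$. Hence the former are algebraically independent over
$\Q$. The fields $\C$ and $K=\overline{\C(t)}$ are algebraically closed, and both
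have transcendence degree $2^{\aleph_0}$ over $\Q$. Since $X$ is generic, there is a
field isomorphism $\C\to K$ that sends $(\Lambda,T)$ to $(\Lambda_t,T_t)$. As
$\cM_p$ is defined over $\Q$, the conclusion of the first paragraph holds over $K$
for $(\Lambda_t,T_t)$.

We have $\Sigma_t(Y_t,Y)=\eta_t\langle\Lambda_t,Y\rangle$ with
$\eta_t=t^{-2\ell-2}-\langle\Lambda_t,Y_t\rangle\ne0$. Substituting $c=\eta_t\tau$
and multiplying by $e^{-\tau^2\Sigma_t(Y_t)/2}$ turns $\mathbf g$ into
\[
 \mathbf g_t=\exp\bigl\{-\tfrac12\Sigma_t(Y-\tau Y_t)\bigr\}.
\]
These operations preserve the level. Hence Proposition \ref{prop:monodromy} applies
to the quotient $S$ of $\C(t,\tau)\otimes\cM_p\,\mathbf g_t$ by the images of the
$\partial_i$. It gives an identity
\begin{equation}
\label{telescoper}
 \{b(\vartheta)+tQ(t,\vartheta)\}(\mu\,\mathbf g_t)
 =\sum_i\partial_i(v_i\,\mathbf g_t),\qquad v_i\in\C(t,\tau)\otimes\cM_p .
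\end{equation}
Fix $\tau>0$ outside a finite set. Then \eqref{telescoper} is defined for small
$t>0$, and $b$ is still a nonzero polynomial whose roots have multiplicity at most
$k+1$.

\textit{Step 2: an asymptotic solution.}
Since $\mu$ is homogeneous, Lemma \ref{lem:volume} also holds, for large $\rho$,
with $\tau Y^\circ$ in place of $Y^\circ$. Let $\chi\ge0$ be a smooth function of
the entries in $E$ that equals $1$ near those of $\tau Y^\circ$ and vanishes outside
a small neighborhood of them. As a function of $Y$, it is supported in $\Omega$. Put
\[
 \Phi(t)=\int\chi\,\mathbf g_t\,\dd\mu,\qquad
 r_t(Y)=1+t^{-2\ell}|Y-\tau Y^\circ|_E^2+t^2\Vert Y\Vert^2 .
\]
For small $t$ we have $1+\Sigma_t(Y-\tau Y_t)\asymp r_t$, and
$|\vartheta^n\mathbf g_t|=O(r_t^{\,n}\mathbf g_t)$ for each $n$.

On the support of $\chi$, the $\mu$-measure of $\{\Vert Y\Vert\le\rho\}$ is bounded
by a constructible function of $\rho$, and so grows at most polynomially. Hence the
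region $r_t>(\log t)^2$ contributes to $\vartheta^n\Phi$ a term that is
$O(t^\infty)$, that is, smaller than every power of $t$. We estimate the remaining
region by \eqref{volume}. For the lower bound we take $\varepsilon=t^\ell$ and
$\rho=1/t$, and for the upper bound we enlarge both by the factor $|\log t|$. With
$\gamma=\ell pd$, we obtain
\begin{equation}
\label{Phi}
 \Phi(t)\ge c_0\,t^\gamma|\log t|^{pq},\qquad
 \vartheta^n\Phi(t)=O\bigl(t^\gamma|\log t|^{C_n}\bigr)\quad(n\ge0)
\end{equation}
as $t\downarrow0$, where $c_0>0$.

Now integrate \eqref{telescoper} against $\chi$. After integration by parts, the
right-hand side involves only the region where $\dd\chi\ne0$. There $r_t$ is at
least a positive multiple of $t^{-2\ell}$, so the right-hand side is $O(t^\infty)$.
By \eqref{Phi}, it follows that $b(\vartheta)\Phi=O(t^{\gamma+3/4})$. Variation of
constants in this Euler equation gives
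\[
 \Phi(t)=\sum_{b(\alpha)=0}t^\alpha P_\alpha(\log t)+O(t^{\gamma+1/2}),
\]
where the $P_\alpha$ are polynomials of degree at most $k$. The upper bound in
\eqref{Phi} forces $P_\alpha=0$ when $\mathrm{Re}\,\alpha<\gamma$. Hence
$\Phi(t)=O(t^\gamma|\log t|^k)$, and the lower bound in \eqref{Phi} gives
$k\ge pq$.
\end{proof}

\subsection{The case $z=1$ and the main theorem}
\label{subsec:total}

The next lemma applies the Euler characteristic method \cite{AT} to the quadratic
form of the Hessian on the projective space.

\begin{lemma}
\label{lem:upper}
If $\Lambda$ and $\Sigma$ are positive definite, then
$\kappa(F_d(\cdot\,;-1))=0$ and $\kappa(F_d(\cdot\,;1))\le d-1$.
\end{lemma}

\begin{proof}
Let $\phi_\nu$ be the conditional density of $H$. The mean of $\det H$ is a
polynomial in $\nu$, which proves the first assertion. Since
$|\det H|=\det H-2\det H\cdot\1\{\ind(H)\mbox{ is odd}\}$, it remains to treat the
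last term.

For $u$ in the open hemisphere $u_1>0$, let $O_u$ be the orthogonal matrix obtained
from $u,e_2,\ldots,e_d$ by the Gram--Schmidt process. It is algebraic in $u$. The
map
\[
 (u,\lambda,H')\mapsto H=O_u\,\diag(\lambda,H')\,O_u^\top,\qquad H'\in\Sym_{d-1},
\]
has the Jacobian $\mathrm{const}\cdot|\det(H'-\lambda I)|$. Almost every $H$ has one
preimage for each of its eigenvalues. At the $i$th smallest eigenvalue,
$\det(H'-\lambda I)$ has the sign $(-1)^{i-1}$. The sum of these signs over the
negative eigenvalues is $\1\{\ind(H)\mbox{ is odd}\}$. Hence the mean of
$\det H\cdot\1\{\ind(H)\mbox{ is odd}\}$ equals
\[
 \mathrm{const}\int\dd u\int_{-\infty}^0\dd\lambda\int_{\Sym_{d-1}}
 \lambda\det(H')\det(H'-\lambda I)\,
 \phi_\nu\bigl(O_u\,\diag(\lambda,H')\,O_u^\top\bigr)\,\dd H' .
\]
For fixed $u$, we integrate a polynomial times a Gaussian density over a
half-space. The result has the form $a_1e^{a_2}+a_3e^{a_4}\erfc(a_5)$, with $a_j$
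algebraic in $(\nu,u)$. Only the $d-1$ integrations in $u$ remain.
\end{proof}

\begin{theorem}
\label{thm:main}
Let $d\ge2$, and let $X$ be a stationary Gaussian field satisfying \eqref{KR} whose
spectral moments of orders two and four are algebraically independent over $\Q$.
\begin{itemize}
\item[(i)] If $F=f_{m,d}$ with $0\le m\le d$, or $F=F_d(\cdot\,;z)$ with
$z\in\C\setminus\{1,-1\}$, then
\[
 \Bigl\lfloor\frac{(d+1)^2}8\Bigr\rfloor\le\kappa(F)\le\frac{d(d+1)}2 .
\]
\item[(ii)] $\kappa(F_d(\cdot\,;1))=d-1$ and $\kappa(F_d(\cdot\,;-1))=0$.
\end{itemize}
\end{theorem}

\begin{proof}
For $f_{m,d}$, condition \eqref{condition} holds for every $p$, because all the
$\gamma_l$ are nonzero and $q+2p-1=d$. For $F_d(\cdot\,;z)$, the sum in
\eqref{condition} with $i=0$ is $(1+z)(1-z^2)^{p-1}$.

For (i), apply Theorem \ref{thm:lower} with $p=\lfloor(d+2)/4\rfloor$. This $p$
satisfies \eqref{pq}, and $|d+1-4p|\le2$. Hence
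\[
 pq=\frac{(d+1)^2-(d+1-4p)^2}8=\Bigl\lfloor\frac{(d+1)^2}8\Bigr\rfloor .
\]
For (ii), combine Theorem \ref{thm:lower} for $p=1$ with Lemma \ref{lem:upper}.
\end{proof}

\begin{remark}
The lower bounds also hold for the expected numbers
$\int_\nu^\infty F_\zeta(v)\,\dd v$ of critical points above a level. Indeed, the
differential module of this function contains that of $F_\zeta$, and the formula
enters the proof only through Proposition \ref{prop:level}.
\end{remark}

\begin{remark}
In our count, a product of integrals costs the sum of their dimensions. Consider a
$k_1$-fold integral of a pfaffian of order $2n$ whose entries are $k_0$-fold
integrals of admissible functions over semialgebraic domains. If its expansion
converges absolutely, it is a $(k_1+nk_0)$-fold formula. For generic fields,
Theorem \ref{thm:main} therefore excludes formulas of de Bruijn type for $f_{m,d}$
with bounded $k_0$ and $k_1$ and with $n=o(d^2)$.
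\end{remark}

\begin{remark}
The theorem leaves a factor of at most four between the two bounds in (i). It says
nothing about anisotropic fields that are not generic, such as those with the
symmetry of the cube. Nor does it cover integrands that are not admissible, such
as general Bessel functions or iterated exponentials.
\end{remark}

\subsection{An explicit example}

The covariance $e^{-\Vert x\Vert^2/2}$ is the case $\sigma=0$ of \cite{KMI}, for
which $\kappa(f_{m,d})=0$ in every dimension. Attach distinct primes $n_\omega$ to
the points $\omega\in\{0,\ldots,4\}^d$. For a rational number
$0<\varepsilon<5^{-d}$, put $\varepsilon_\omega=\varepsilon e^{-\sqrt{n_\omega}}$ and
\[
 \E[X(x)X(0)]=e^{-\Vert x\Vert^2/2}
 \Bigl\{1-\sum_\omega\varepsilon_\omega\bigl(1-\cos(\omega^\top x)\bigr)\Bigr\}.
\]
The spectral measure is a mixture of Gaussian measures. Its moments of orders two
and four are given by an affine map of $(\varepsilon_\omega)$ with rational
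coefficients.

This map is onto. Otherwise, some nonzero sum $P$ of a quadratic and a quartic form
would satisfy $\E[P(\xi+\omega)]=\E[P(\xi)]$ at all points of the grid, where
$\xi\sim\mathcal N_d(0,I_d)$. The Weierstrass transform of $P$ would then be
constant, which is impossible. The $\varepsilon_\omega$ are algebraically
independent by the Lindemann--Weierstrass theorem, so $X$ is generic. However small
$\varepsilon$ is, Theorem \ref{thm:main} gives the following values.
\[
\begin{array}{l|ccccccccc}
 d&2&3&4&5&6&7&8&9&10\\ \hline
 \kappa(F_d(\cdot\,;1))&1&2&3&4&5&6&7&8&9\\
 \mbox{lower bound for }\kappa(f_{m,d})&1&2&3&4&6&8&10&12&15
\end{array}
\]

\appendix

\section{}

\subsection{Proof of Proposition \ref{prop:level}}

We use the method of complex powers \cite{Bernstein}; see \cite{Oaku} for its
application to integrals over semialgebraic sets.

The substitution $\xi_i\mapsto\xi_i/\sqrt{1+\xi_i^2}$ makes the domains bounded in
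$\xi$. Let $u$ be one of the integrands, let $\cW$ be its domain, and let $\tilde u$
be its extension by zero. The function $\int|\tilde u|\,\dd\xi$ of $\nu$ is finite
and lower semicontinuous. By Baire's theorem, we may shrink the interval $I$ of the
formula so that each $\tilde u$ lies in $L^1(I\times\R^k)$. Let $D'$ be the Weyl
algebra in $(\nu,\xi)$.

The algebraic functions that occur in $u$ and in its chain generate a finite
extension of $\C(\nu,\xi)$. Choose a nonzero real polynomial $g\ge0$ that vanishes
on $\partial\cW$, such that the normalization $Z$ of $\{g\ne0\}$ in this extension
is \'etale and all these functions lie in $\cO(Z)$. Then $\cM=\sum_i\cO(Z)u_i$ is a
$D'$-module of functions on $\cW\cap\{g\ne0\}$, and it contains $u$. The chain
filters $\cM$ by quotients of the exponential modules $\cO(Z)e^{a_i}$.

We claim that the module of distributions $D'\tilde u$ is holonomic, and that its
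composition factors occur in $\cM$. Let $\mathcal B$ be the local ring of $\C[s]$ at
$s=0$. Put $\cM_s=\mathcal B\otimes\cM\,g^s$, and let $\cN$ be its submodule
generated by $ug^s$ over $\mathcal B\otimes D'$.

Suppose that $P(s)\in D'[s]$ has order $n$, and that $P(s)ug^s=0$ in $\cM_s$. Then
the distribution $P(s)(g^s\tilde u)$ vanishes where $g\ne0$. Multiply a test
function by $\chi(g/\varepsilon)$, where $\chi=0$ near $0$ and $\chi=1$ on
$[1,\infty)$. The derivatives of order at most $n$ of the product are $O(g^{-n})$,
uniformly in $\varepsilon$. By dominated convergence, $P(s)(g^s\tilde u)=0$ for
$\mathrm{Re}\,s>n$. This extends to $\mathrm{Re}\,s>0$ by analyticity, and letting
$s\downarrow0$ gives $P(0)\tilde u=0$. Hence $D'\tilde u$ is a quotient of
$\cN/s\cN$.

Each $v\in\cM$ satisfies a Bernstein equation $b(s)vg^s\in D'[s]vg^{s+1}$, and
$b(s-j)$ is a unit of $\mathcal B$ for large $j$. Since $\cM$ is finitely generated
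over $\C[\nu,\xi,1/g]$, it follows that $\cM_s$ is finitely generated over the
Noetherian ring $\mathcal B\otimes D'$. The $s$-torsion of $\cM_s/\cN$ is therefore
killed by some power $s^{j-1}$, and so $\cN\cap s^j\cM_s\subset s\cN$. Thus
$\cN/s\cN$ is a subquotient of $\cM_s/s^j\cM_s$, which is an iterated extension of
copies of $\cM$. This proves the claim.

The elements of $D'\tilde u$ have bounded support in $\xi$, and integration in $\xi$
kills their $\xi$-derivatives. Hence the differential module of $F$ is a subquotient
of the direct sum of the modules $\int D'\tilde u$. The claim and the right
exactness of $\int$ complete the proof. \qed

\subsection{Derivations preserve the socle}

The socle of a module is the sum of its simple submodules. The following lemma is
the analogue for modules of the classical fact that derivations preserve the
radical of a finite-dimensional algebra in characteristic zero.

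\begin{lemma}
\label{lem:socle}
Let $\mathcal R$ be a $\Q$-algebra with a derivation $P\mapsto P'$. Let $M$ be an
$\mathcal R$-module of finite length, with an additive map $\delta$ such that
$\delta(Px)=P\delta x+P'x$. Then $\delta$ preserves the socle of $M$. Consequently,
$M$ has a finite $\delta$-stable filtration whose quotients are semisimple over
$\mathcal R$.
\end{lemma}

\begin{proof}
Let $L\subset M$ be simple, and put $L_n=L+\delta L+\cdots+\delta^nL$ and
$L_{-1}=0$. Each $L_n$ is a submodule, and $\delta^n$ induces a surjective
homomorphism $L\to L_n/L_{n-1}$. Let $n\ge1$ be the first index with
$L_n=L_{n-1}$. There is a unique map $\varphi:L\to L$ such that
$\delta^nx\equiv\delta^{n-1}\varphi(x)$ modulo $L_{n-2}$. By the Leibniz rule,
\[
 \delta^n(Px)\equiv P\delta^nx+nP'\delta^{n-1}x
 \equiv\delta^{n-1}\bigl(P\varphi(x)+nP'x\bigr)\pmod{L_{n-2}} .
\]
Hence $\varphi(Px)=P\varphi(x)+nP'x$, and $\delta-\varphi/n:L\to M$ is
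$\mathcal R$-linear. Its image is simple or zero, so $\delta L$ lies in the socle.
\end{proof}

\subsection{Proof of Proposition \ref{prop:monodromy}}

Put $\Bbbk=\overline{\C(\tau)}$. After ramification, a differential module over
$\Bbbk((t))$ is a direct sum of regular singular modules twisted by factors $e^w$,
with $w$ a Laurent polynomial \cite[Chapter 3]{vdPS}. We call the Jordan blocks of
the monodromy of these regular singular modules its \textit{blocks}. The size of
the largest block is unchanged by ramification. It does not increase on passing to
a subquotient, and it does not decrease on tensoring with a nonzero module.

It suffices to show that the blocks of $S$ at $t=0$ have size at most $k+1$. Indeed,
the minimal operator in $t$ of an element of $S$ can be normalized to the form
\eqref{operator}. By the method of Frobenius, a root of $b$ of multiplicity $n$
gives a formal solution that contains $(\log t)^{n-1}$, and hence a block of size at
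least $n$. We may assume that $S_K=K(\tau)\otimes S$ is not zero.

\textit{Step 1: making the level compatible with $\partial_t$.}
Let $S_K$ be a composition factor of $\int L$, where $L$ is a composition factor of
$\cO(Z)e^a$. The derivation $\partial_t$ of $K[\tau,\xi]$ extends uniquely to the
\'etale cover $Z$, and hence acts on $\cO(Z)e^a$. By Lemma \ref{lem:socle}, $L$ is a
direct summand, over the Weyl algebra in $(\tau,\xi)$, of a $\partial_t$-stable
subquotient $L'$. Hence $S_K$ is a composition factor of $\int L'$. By the same
lemma, $S_K$ embeds, as a differential module in $\tau$, in a $\partial_t$-stable
subquotient $S'$ of $\int L'$.

The space $W$ of homomorphisms $S_K\to S'$ of differential modules in $\tau$ is
nonzero and finite-dimensional over $K$, and $\partial_t$ acts on it by the
commutator. The evaluation map $S_K\otimes_KW\to S'$ commutes with $\partial_t$. It
is injective by Schur's lemma, because $S_K$ is simple and $K$ is algebraically
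closed. It is therefore enough to bound the blocks of $\int L'$.

\textit{Step 2: nearby cycles.}
The data $Z$, $a$ and $L'$ are defined over a finite extension of $\C(t)$. We take
this extension so large that no further ramification is needed at a chosen point
$o$ over $t=0$, and we rename a local parameter at $o$ as $t$. We now forget
$\partial_\tau$ and extend the constants to $\Bbbk$, a field isomorphic to $\C$.

Let $\mathcal C$ be a small Zariski neighborhood of $o$ on the resulting curve. Then
$Z$ extends to a smooth variety of dimension $k+1$ over $\mathcal C\setminus\{o\}$,
and $L'$ extends to a subquotient of $\cO(Z)e^a$ on
$(\mathcal C\setminus\{o\})\times\mathbb A^k$. Replacing $a$ by $a-w$, we need only
bound the blocks in the regular singular part of $\int L'$.

For a holonomic module $M$, let $\psi M$ be its module of nearby cycles along $t=0$,
with all eigenvalues taken together, and let $N$ be the nilpotent endomorphism of
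$\psi M$. We use the following facts \cite{MM}.
\begin{itemize}
\item[(N1)] The functor $\psi$ is exact. It commutes, compatibly with $N$, with each
cohomology module of a proper direct image.
\item[(N2)] If $e$ is a local generator of $M$, then $N$ is the nilpotent part of
$s$ on generalized eigenspaces of
$\mathcal D[s]et^{s-j}/\mathcal D[s]et^{s+j}$ for large $j$. Here $\mathcal D$ is
the sheaf of differential operators. In particular, $N^n=0$ if
$b(s)et^s\in\mathcal D[s]et^{s+1}$ for a polynomial $b$ with at most $n$ roots,
counted with multiplicity, in each class modulo $\Z$.
\item[(N3)] On a curve, the Jordan blocks of $N$ have the same sizes as the blocks
of the regular singular part of $M$ at $t=0$.
\end{itemize}

By resolution of singularities, $Z$ is the complement of a simple normal crossing
divisor $\Delta$ in a smooth variety $\bar Z$ that is proper over
$\mathcal C\times\mathbb P^k$, and on which $a$ extends to a morphism to
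$\mathbb P^1$. The direct image under the affine open embedding of
$(\mathcal C\setminus\{o\})\times\mathbb A^k$ in $\mathcal C\times\mathbb P^k$ is
exact. It therefore sends $L'$ to a subquotient of the proper direct image of
$\cO_{\bar Z}(*\Delta)e^a$. The module $\int L'$ is the generic fiber of a cohomology
module of the direct image of this subquotient to $\mathcal C$. By (N1) and (N3), it
remains to prove that $N^{k+1}=0$ on $\psi(\cO_{\bar Z}(*\Delta)e^a)$.

\textit{Step 3: the local computation.}
Choose local coordinates in which $\Delta=\{x_1\cdots x_r=0\}$, where $r\le k+1$.
Then $t$ is a unit times a monomial $x^m$. Either $a$ is regular, in which case we
put $n=0$, or $a$ is a unit times $x^{-n}$. Put $e_\beta=x^\beta e^at^s$ for
$\beta\in\Z^r$.

If $n_i>0$ for some $i$, then $x_i\partial_ie_\beta$ is a unit times $x^{-n}e_\beta$,
modulo $\cO[s]e_\beta$. Hence $x^{-n}e_\beta\in\mathcal D[s]e_\beta$ in all cases. In
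particular, $x_i^{-1}e_\beta\in\mathcal D[s]e_\beta$ when $n_i>0$. When $n_i=0$,
\[
 \partial_ie_\beta\equiv(m_is+\beta_i)\,x_i^{-1}e_\beta
 \pmod{\cO[s]\,x^{-n}e_\beta}.
\]
Thus $(m_is+\beta_i)x_i^{-1}e_\beta\in\mathcal D[s]e_\beta$ for every $i\le r$.

Setting $s=0$ shows that $x^\beta e^a$ generates the module when all $\beta_i=-1$.
Iterating from $\beta+m$ down to $\beta$ gives
\[
 \prod_{i=1}^r\prod_{l=1}^{m_i}(m_is+\beta_i+l)\cdot e_\beta
 \in\mathcal D[s]\,t\,e_\beta .
\]
Each $i$ contributes at most one root to each class modulo $\Z$. By (N2), we have
$N^{k+1}=0$. \qed

\end{document}
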